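\documentclass[acmsmall,nonacm]{acmart}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hk}{\mathcal{H}_k}
\newcommand{\Tau}{\mathcal{T}}
\newcommand{\Disc}{\mathbb{D}}
\newcommand{\adeg}{\widetilde{\deg}}
\newcommand{\rob}{\mathrm{rob}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\Xreach}{X_{\mathrm{reach}}}
\newcommand{\Xsafe}{X_{\mathrm{safe}}}

\begin{document}

\title{Data-Driven Control of Analytic Systems in High Dimension: The Cost of Finite-Horizon Guarantees via Approximate Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Formal guarantees for unknown stochastic systems are usually obtained by partitioning the state space, at a cost exponential in its dimension $n$. We show that analyticity removes this cost, and we determine what replaces it. We study systems on an invariant box with a finite control set $U$, and reach-avoid specifications of horizon $T$ whose regions are a monotone Boolean combination $\psi$ of half-spaces and have little transition probability near their boundaries. If the vector field has a bounded holomorphic extension to a fixed polydisc then, under arbitrary unobserved noise, we compute an $\epsilon$-optimal policy and probability bounds of width $\epsilon$, valid for all initial states at once, with a number of samples and operations polynomial in $n$. If instead the conditional mean embedding is a bounded operator for the Gaussian kernel of length scale $\sqrt n$, the cost is quasi-polynomial. For fixed $T\ge2$ and fixed regularity constants, small $\epsilon$ and large $n$, we prove that in both cases the optimal exponent of $n$ is $\adeg(\psi)|U|^{(T-1)/2}/\epsilon$ up to polylogarithmic factors, where $\adeg$ is the approximate degree. The lower bound holds already for linear systems with multiplicative noise and, for embeddings, even under adaptive sampling.
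\end{abstract}

\keywords{Stochastic Systems, Data-Driven Control, Kernel Methods, Curse of Dimensionality, Sample Complexity, Approximate Degree}

\maketitle

\section{Introduction}

Many safety-critical systems have a large number of state variables and dynamics that are known only through data. \emph{Formal data-driven control} asks for a policy for such a system, together with bounds on its probability of success that hold from every initial state. Whether this is possible for large systems depends on how the required data grow with the dimension $n$ of the state. This paper determines that growth for two nonparametric classes of systems.

\emph{Conditional mean embeddings} (CMEs) \cite{song,klebanov} are a natural tool here, because they represent the transition kernel without a grid. Works \cite{thorpe,romao} use them to approximate dynamic programming, and \cite{schon} uses them to verify safety with barrier certificates. The obstacle to formal synthesis is that reach-avoid value functions are built from indicators and maxima, and so lie outside the \emph{reproducing kernel Hilbert space} (RKHS). Gracia and Lahijanian \cite{source}, whose work is our starting point, overcome it by abstracting the learned CME into an \emph{uncertain Markov decision process} (UMDP). This yields formal guarantees but brings back the grid: the radius of their ambiguity sets grows with the size of the cells, so a small radius requires exponentially many cells.

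Later work retains this dependence. Asymptotic optimality of UMDP abstractions is proved in \cite{optimality} for known systems and in \cite{ismdp} for unknown Lipschitz systems, in both cases by refining a partition. The nonparametric method of \cite{zhang} converges at the rate $N^{-1/(n+3)}$ in the number $N$ of samples. Sparse sampling \cite{kearns} is independent of $n$, but it needs new simulations from each state at which it is used, and so does not certify all initial states from one dataset. To our knowledge, no bound subexponential in $n$ was known for certified near-optimal synthesis under a CME hypothesis, or for nonlinear systems with unknown non-additive noise.

We give such bounds and show that their exponents are nearly optimal. Consider a system on an invariant box, a horizon $T$, an accuracy $\epsilon$, and regions described by a monotone Boolean function $\psi$ of $m$ half-spaces, with little transition probability near their boundaries. The governing quantity is
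\begin{equation}\label{eq:D}
 D:=\adeg(\psi)\,|U|^{(T-1)/2}/\epsilon ,
\end{equation}
where $\adeg(\psi)$ is the \emph{approximate degree} of $\psi$ \cite{nisan}, which is of order $\sqrt m$ for a polytope. For fixed $T\ge2$ and fixed regularity constants, small $\epsilon$ and large $n$, the sample complexity is $n^{\tilde\Theta(D)}$. The hidden factors are polylogarithmic in $m|U|/\epsilon$ for analytic vector fields, and also in $n$ for Gaussian CMEs. These are statements about scaling, and our constants are much too large for practical use.

Several tools are borrowed. Our estimator is based on averaged Taylor polynomials \cite{dupont}, and Taylor approximation is known to be tractable in high dimension \cite{vybiral}. Our use of many accuracy levels follows multilevel Monte Carlo \cite{giles}. Its closest relatives are quantum algorithms for nested expectations and game trees \cite{sun,raat}, in which the factors $1/\epsilon$ and $\sqrt{|U|}$ also appear; these evaluate one tree by querying an oracle. Our lower bounds combine moment matching \cite{lepski} with the composition theorems of \cite{bbgk,sherstov}. Polynomial degree plays a similar role in the computational cost of agnostic learning \cite{kalai,diakonikolas}.

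In the setting above, the contributions are threefold:
(i) an empirical CME with polynomial weights and an explicit error bound on the whole state space, from data on an arbitrarily small cube (Theorem~\ref{thm:conc}),
(ii) a certified synthesis method whose cost is polynomial in $n$ for analytic vector fields and quasi-polynomial for Gaussian CMEs (Theorem~\ref{thm:upper}), and
(iii) lower bounds on the exponent that match, in the sense just described, for every $\psi$ (Theorem~\ref{thm:lower}).

\section{Basic Notation}

Let $n\ge2$, $X:=[-1,1]^n$ and $\Disc:=\{z\in\mathbb C^n: |z|_\infty<5\}$. For $g:X\to\reals$ we write $\|g\|:=\sup_X|g|$, and $\nu g$ for its integral against a measure $\nu$. Degree means total degree. There are at most $(2n)^d$ monomials of degree at most $d$ in $n$ variables. For a vector $s$, $\one[s\ge\theta]$ is the vector of indicators of $s_i\ge\theta$. Logarithms $\log$ are in base $2$. The letters $C,c$ denote positive absolute constants that may change from line to line. An \emph{operation} is a real arithmetic operation, a comparison, or an evaluation of $\exp$ or $\cos$.

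\section{Problem Formulation}

The system has state space $X$, a finite control set $U$ with $|U|\ge2$, and an unknown transition kernel:
\begin{equation}\label{eq:sys}
 \x_{t+1}\sim\Tau(\cdot\mid x_t,u_t),\qquad \Tau(X\mid x,u)=1\quad\forall x\in X,\ u\in U .
\end{equation}
We write $\Tau_ug(x):=\int g(y)\,\Tau(dy\mid x,u)$. A \emph{policy} $\pi$ maps finite trajectories measurably to controls.

Let $\psi:\{0,1\}^m\to\{0,1\}$ be monotone and non-constant. A \emph{region of type $\psi$} is a set $\{x\in X:\psi(\one[h(x)\ge0])=1\}$, where $h:X\to[-1,1]^m$ is affine. This covers polytopes, all unions and intersections of closed half-spaces, and the sets $X$ and $\emptyset$. For $s\in\reals^m$ define the \emph{robustness}
\[
 \rob_\psi(s):=\max\{\theta\in\reals:\psi(\one[s\ge\theta])=1\}.
\]
It always equals one of the $s_i$. It is $\min_is_i$ for AND and $\max_is_i$ for OR, and adding a number to every $s_i$ adds that number to $\rob_\psi(s)$. The region above is $\{x:\rob_\psi(h(x))\ge0\}$.

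Let $\Xreach\subseteq\Xsafe$ be regions of type $\psi$. The specification $\varphi_x$ requires the state to visit $\Xreach$ at some time $t\le T$ and to remain in $\Xsafe$ until then. Let $\Pr^\pi_{x_0}[\varphi_x]$ be its probability under $\pi$ from $x_0$. The supremum over $\pi$ is $V_T(x_0)$, where $W_0:=0$ and \cite{summers}
\begin{equation}\label{eq:bellman}
 V_t:=\one_{\Xreach}+(1-\one_{\Xreach})\one_{\Xsafe}W_t,\qquad
 Q_{t+1,u}:=\Tau_uV_t,\qquad W_{t+1}:=\max_{u\in U}Q_{t+1,u}.
\end{equation}

\begin{assumption}[Boundary mass]\label{ass:margin}
There is a known $\rho\ge1$ such that, for the map $h$ of each of the two regions and all $x\in X$, $u\in U$, $\tau>0$,
\[
 \Tau\big(\{y:|\rob_\psi(h(y))|\le\tau\}\mid x,u\big)\le\rho\tau .
\]
\end{assumption}

For example, if every $h_i(\x_{t+1})$ has a conditional density bounded by $\rho_0$, one can take $\rho=2m\rho_0$.

\begin{problem}[Certified Near-Optimal Synthesis]\label{prob}
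For each $u\in U$ we are given $N$ independent transitions $(\hat\x^{(i)},u,\hat\x_+^{(i)})$ with $\hat\x^{(i)}\sim P$ and $\hat\x_+^{(i)}\sim\Tau(\cdot\mid\hat x^{(i)},u)$. Given $\varphi_x$ and $\epsilon,\delta\in(0,1)$, compute a policy $\pi$ and functions $\underline p,\overline p$ such that, with confidence at least $1-\delta$,
\begin{equation}\label{eq:goal}
 \underline p(x_0)\le{\textstyle\Pr^\pi_{x_0}}[\varphi_x]\le V_T(x_0)\le\overline p(x_0)\le\underline p(x_0)+\epsilon\qquad\forall x_0\in X .
\end{equation}
\end{problem}

This is the finite-horizon version of the problem in \cite{source}, with the added requirements that the bounds be tight and the policy near-optimal. For the upper bounds, $P$ is uniform on a known cube $x^\circ+[-r,r]^n\subseteq X$, which may be small. The lower bounds hold for every $P$.

Our approach replaces the partition by polynomials. We learn how $\Tau_u$ acts on polynomials of bounded degree, and then run \eqref{eq:bellman} on polynomial approximations whose degree we keep under control.

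\section{Preliminaries}

\subsection{Conditional Mean Embeddings}

Let $k(x,x'):=\exp(-|x-x'|_2^2/(2n))$ be the Gaussian kernel whose length scale is the radius $\sqrt n$ of $X$, and let $\Hk$ be its RKHS on $\reals^n$. The functions
\begin{equation}\label{eq:onb}
 e^{-|x|_2^2/(2n)}\,x^\alpha\big/\sqrt{n^{|\alpha|}\alpha!},\qquad\alpha\in\mathbb N_0^n,
\end{equation}
form an orthonormal basis of $\Hk$ \cite{steinwart}. The \emph{maximum mean discrepancy} is $\MMD(\nu,\nu'):=\sup\{\nu g-\nu'g:\|g\|_{\Hk}\le1\}$. The CME of \eqref{eq:sys} is $\mu_u(x):=\int k(\cdot,y)\Tau(dy\mid x,u)$, so that $\Tau_ug(x)=\langle\mu_u(x),g\rangle_{\Hk}$ for $g\in\Hk$.

\begin{assumption}[Analyticity]\label{ass:reg}
For a known $B\ge1$, a known one of the following holds.
\begin{itemize}
\item[(G)] For all $u\in U$ and $g\in\Hk$ there are $g_0\in\reals$ and $g_1\in\Hk$ with $\Tau_ug=g_0+g_1$ on $X$ and $|g_0|+\|g_1\|_{\Hk}\le B\|g\|_{\Hk}$.
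\item[(A)] The system is $\x_{t+1}=f(\x_t,u_t,\w_t)$ with i.i.d.\ noise $\w_t$, and every $f(\cdot,u,w)$ has a holomorphic extension to $\Disc$ with $|f|_\infty\le B$.
\end{itemize}
\end{assumption}

Case (G) is the classical hypothesis that the CME is a bounded operator, taken modulo constants \cite{song,klebanov}. The well-specified setting of \cite{source} asks for more, namely that $\Tau_u$ be Hilbert--Schmidt on $\Hk$ (see \cite{li}). For our kernel it implies (G), with $B$ any bound on the norms of the $\mu_u$. In case (A), both $f$ and the law of the noise are unknown, and the noise is not observed. By Lemma~\ref{lem:growth} below, (A) holds with $B=15^q$ for every polynomial vector field of degree $q$ that preserves $X$, whatever the dimension and the joint law of its coefficients.

To treat both cases together, we let $\omega(x):=e^{-|x|_2^2/(2n)}$ in case (G) and $\omega:=1$ in case (A).

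\subsection{Polynomial Approximation}

The \emph{approximate degree} $\adeg(\psi)$ of a Boolean function is the least degree of a real polynomial within $1/3$ of $\psi$ on $\{0,1\}^m$. For non-constant $\psi$ it lies in $[1,m]$. It is $\Theta(\sqrt m)$ for $\mathrm{AND}_m$ and $\mathrm{OR}_m$, with explicit polynomials \cite{nisan}, $O(\sqrt m)$ for every AND/OR formula with $m$ leaves \cite{reichardt}, and $\Theta(m)$ for the majority $\mathrm{MAJ}_m$ \cite{paturi}. Let $\circ$ denote composition on disjoint blocks of variables. For every Boolean function $\chi$ and every $s\ge1$,
\begin{equation}\label{eq:comp}
 \adeg(\mathrm{OR}_s\circ\chi)\ge c\sqrt s\,\adeg(\chi),\qquad
 \adeg(\mathrm{XOR}_s\circ\chi)\ge c\,s\,\adeg(\chi),
\end{equation}
by \cite[Theorem 1]{bbgk} and \cite{sherstov}, respectively.

We also use two classical constructions. The first is Jackson's theorem in discrete form \cite{bojanic}, after the substitution $y=\cos t$. For every $d\ge1$ there is an explicit positive linear operator $\mathcal J_d$ from $C[-1,1]$ to polynomials of degree at most $d$. It fixes constants, evaluates its argument at $O(d)$ points, and satisfies $|\mathcal J_dg-g|\le C\,\mathrm{Lip}(g)/d$ on $[-1,1]$.

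The second is the \emph{amplifier} $\mathrm{Amp}_\xi(y):=\Pr[\mathrm{Bin}(s,y)>s/2]$, where $\xi\in(0,1/3]$ and $s:=\lceil50\ln(1/\xi)\rceil$. It is a polynomial of degree at most $s$ that maps $[0,1]$ into itself. By Hoeffding's inequality it maps $[0,2/5]$ into $[0,\xi]$ and $[3/5,1]$ into $[1-\xi,1]$. In particular, if $p$ approximates a Boolean function within $1/3$, then $\mathrm{Amp}_\xi((3p+1)/5)$ approximates it within $\xi$ and takes values in $[0,1]$ at Boolean points.

\section{Polynomial Abstraction}

\subsection{An Empirical CME with Polynomial Weights}

We first show that, in both cases of Assumption~\ref{ass:reg}, the conditional moments of the successor state are analytic in the current state. The following growth bound is classical.

\begin{lemma}\label{lem:growth}
Let $p$ be a polynomial of degree at most $d$. Then $|p(z)|\le(3s)^d\|p\|$ for all $s\ge1$ and $z\in\mathbb C^n$ with $|z|_\infty\le s$. The coefficient vector of $p$ has $\ell_2$-norm at most $3^d\|p\|$ and $\ell_1$-norm at most $(6n)^d\|p\|$.
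\end{lemma}
\begin{proof}
Write $z_j=\cos(\theta_j+\mathrm i\sigma_j)$ with $\theta_j,\sigma_j$ real. Since $\sinh|\sigma_j|\le|z_j|\le s$, we have $e^{|\sigma_j|}\le3s$. The function $\zeta\mapsto p\big((\cos(\theta_j+\zeta\sigma_j))_j\big)$ is entire of exponential type at most $d|\sigma|_\infty$ and is bounded by $\|p\|$ on $\reals$. By the Phragm\'en--Lindel\"of principle, its modulus at $\zeta=\mathrm i$ is at most $e^{d|\sigma|_\infty}\|p\|$. Parseval's identity on the unit torus gives the $\ell_2$ bound, and counting monomials gives the $\ell_1$ bound.
\end{proof}

\begin{lemma}\label{lem:moments}
Under Assumption~\ref{ass:reg}, let $B_d:=3B$ in case (A) and $B_d:=3e^{25}B\sqrt{nd}$ in case (G). If $d\ge1$ and $\deg p\le d$, then $\Tau_u(\omega p)$ has a holomorphic extension to $\Disc$ of modulus at most $B_d^{\,d}\|p\|$.
\end{lemma}
\begin{proof}
In case (A) the extension is $z\mapsto\E\,p(f(z,u,\w))$, and Lemma~\ref{lem:growth} bounds the integrand by $(3B)^d\|p\|$. In case (G), the basis \eqref{eq:onb} and Lemma~\ref{lem:growth} give $\|\omega p\|_{\Hk}\le(3\sqrt{nd})^d\|p\|$. By \eqref{eq:onb} and the Cauchy--Schwarz inequality, every $g_1\in\Hk$ has an entire extension with $|g_1(z)|\le e^{|z|_2^2/n}\|g_1\|_{\Hk}$. On $\Disc$ this is at most $e^{25}\|g_1\|_{\Hk}$. Now apply (G) to $g=\omega p$.
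\end{proof}

Fix a maximal degree $\bar d\ge1$ and let $H:=2n(\bar d+1)/r$. Consider $\bar d+2$ independent uniform variables, one on $[-r+\frac r{2n},r-\frac r{2n}]$ and the others on $[-1/H,1/H]$. Let $\phi_1$ be the density of their sum, and let $\phi(y):=\prod_i\phi_1(y_i-x_i^\circ)$. Then $\phi$ is a $C^{\bar d}$ probability density supported on the sampling cube. The derivative of each narrow uniform density is a signed measure of total mass $H$ in absolute value, and $(1-\frac1{2n})^{-n}\le2$. Therefore
\begin{equation}\label{eq:bump}
 (2r)^n|\partial^\gamma\phi|\le2H^{|\gamma|}\qquad\text{for }|\gamma|\le\bar d .
\end{equation}

\begin{definition}[Empirical operator]
For $0\le d'\le\bar d$, let
\[
 \beta_{d'}(x,y):=(2r)^n\sum_{|\alpha|\le d'}\frac{(-1)^{|\alpha|}}{\alpha!}\,\partial_y^\alpha\big[(x-y)^\alpha\phi(y)\big],\qquad
 \widehat\Tau_u^{d'}g(x):=\frac1N\sum_{i=1}^N\beta_{d'}(x,\hat x^{(i)})\,g(\hat x_+^{(i)}),
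\]
where the sum runs over the transitions with control $u$.
\end{definition}

This has the form of the usual empirical CME, with new weights in place of those of kernel ridge regression. The function $\widehat\Tau_u^{d'}g$ is always a polynomial of degree at most $d'$.

\begin{theorem}\label{thm:conc}
Under Assumption~\ref{ass:reg}, with $P$ uniform on the sampling cube, let
\[
 \varepsilon_N:=2\,(288\,n^4\bar d/r)^{\bar d}\sqrt{2\ln\big(2|U|(8n^2)^{\bar d}/\delta\big)\big/N}.
\]
With probability at least $1-\delta$, for all $u\in U$, all $1\le d,d'\le\bar d$ and all polynomials $p$ of degree at most $d$,
\[
 \big\|\widehat\Tau_u^{d'}(\omega p)-\Tau_u(\omega p)\big\|\le\big(2^{-d'}B_d^{\,d}+\varepsilon_N\big)\|p\| .
\]
\end{theorem}
\begin{proof}
We first bound the bias for a fixed $p$. Let $F:=\Tau_u(\omega p)$. Conditioning on $\hat\x^{(i)}$ and integrating by parts,
\[
 \E\,\widehat\Tau_u^{d'}(\omega p)(x)=\int\phi(y)\sum_{|\alpha|\le d'}\frac{\partial^\alpha F(y)}{\alpha!}(x-y)^\alpha\,dy .
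\]
For $x,y\in X$, Lemma~\ref{lem:moments} shows that $\zeta\mapsto F(y+\zeta(x-y))$ is holomorphic and bounded by $B_d^{\,d}\|p\|$ on $|\zeta|<2$. The inner sum is its Taylor polynomial of order $d'$ evaluated at $\zeta=1$. By Cauchy's estimates, this differs from $F(x)$ by at most $2^{-d'}B_d^{\,d}\|p\|$.

Next we bound the fluctuation. By Leibniz's rule,
\[
 \beta_{d'}(x,y)=(2r)^n\sum_{|\alpha|\le d'}\sum_{\gamma\le\alpha}\binom\alpha\gamma\frac{(y-x)^\gamma}{\gamma!}\,\partial^\gamma\phi(y).
\]
As a polynomial in $x$, $(y-x)^\gamma$ has coefficients of $\ell_1$-norm at most $2^{|\gamma|}$. By \eqref{eq:bump}, every coefficient of $\beta_{d'}(\cdot,y)$ is thus bounded by $2(2n)^{\bar d}(1+2H)^{\bar d}\le2(6nH)^{\bar d}=:K$.

If $p$ is a monomial, then $\|\omega p\|\le1$, so each coefficient of $\widehat\Tau_u^{d'}(\omega p)$ is an average of $N$ independent variables in $[-K,K]$. There are at most $Z:=|U|(8n^2)^{\bar d}$ choices of $u$, $d'$, the monomial and the coefficient. By Hoeffding's inequality, with probability at least $1-\delta$ all these averages are within $K\sqrt{2\ln(2Z/\delta)/N}$ of their means. On this event, linearity and Lemma~\ref{lem:growth} give, for every $p$,
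\[
 \big\|\big(\widehat\Tau_u^{d'}-\E\,\widehat\Tau_u^{d'}\big)(\omega p)\big\|\le(6n)^{\bar d}\|p\|\cdot(2n)^{\bar d}K\sqrt{2\ln(2Z/\delta)/N}.
\]
Since $H\le4n\bar d/r$, the right-hand side is at most $\varepsilon_N\|p\|$.
\end{proof}

The event in Theorem~\ref{thm:conc} does not depend on $p$, so we may apply the bound to polynomials computed from the same data.

\subsection{Indicators and Maxima}

It remains to approximate the nonlinear operations in \eqref{eq:bellman}. Composing with one polynomial approximation of the maximum would multiply the degree by about $1/\epsilon$ at every time step. To pay this factor only once, we store each function at many accuracies.

\begin{definition}[Ladder]
A \emph{ladder} of height $J$ and rate $A$ for $Q:X\to[0,1]$ is a list of polynomials $q_0,\dots,q_J$ with $\deg q_j\le A2^j$ and $\|q_j-Q\|\le2^{-j}$.
\end{definition}

The increments $q_j-q_{j-1}$ of high degree have small amplitude. The next lemma exploits this by resolving each term of a sum only as finely as its amplitude requires.

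\begin{lemma}\label{lem:threshold}
Let $g=\sum_{l=0}^jc_lg_l$ with $c_l>0$ and polynomials $g_l:X\to[-1,1]$. For all $\theta\in\reals$, $\tau>0$ and $\xi\in(0,1/3]$ there is a polynomial $b:X\to[0,1]$ such that $b\ge1-\xi$ where $g\ge\theta+\tau$, $b\le\xi$ where $g\le\theta-\tau$, and
\[
 \deg b\le C(j+1)\log(1/\xi)\sum_{l=0}^j\lceil c_l/\tau\rceil\deg g_l .
\]
\end{lemma}
\begin{proof}
For $y\in[-1,1]^{j+1}$, let $F(y)$ be $\frac12+(\sum_lc_ly_l-\theta)/(2\tau)$ clipped to $[0,1]$. It is $c_l/(2\tau)$-Lipschitz in $y_l$. Apply $\mathcal J_{d_l}$ in each variable $y_l$, with $d_l:=C_0(j+1)\lceil c_l/\tau\rceil$, and call the result $\tilde F$. These operators are positive and fix constants, so they do not increase the supremum norm and $\tilde F$ takes values in $[0,1]$. Telescoping over the variables gives $|\tilde F-F|\le\sum_lCc_l/(\tau d_l)\le2/5$ for a large enough absolute integer $C_0$. Take $b:=\mathrm{Amp}_\xi(\tilde F(g_0,\dots,g_j))$.
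\end{proof}

The next lemma uses the standard robustness of multilinear polynomials to noisy inputs \cite{buhrman}.

\begin{lemma}\label{lem:logic}
Let $\psi:\{0,1\}^m\to\{0,1\}$ be monotone and non-constant, and let $\xi\in(0,1/3]$. There is a polynomial $\Phi_\psi:[0,1]^m\to[0,1]$ of degree at most $C\adeg(\psi)\log(1/\xi)$ with the following property. Let $\tau>0$, $s\in\reals^m$ and $b\in[0,1]^m$ satisfy $b_i\ge1-\xi$ if $s_i\ge\tau$, and $b_i\le\xi$ if $s_i\le-\tau$. If $|\rob_\psi(s)|\ge\tau$, then
\[
 \big|\Phi_\psi(b)-\one[\rob_\psi(s)\ge0]\big|\le(m+1)\xi .
\]
\end{lemma}
\begin{proof}
Amplify an approximating polynomial of $\psi$ to error $\xi$, and let $\Phi_\psi$ be the multilinear polynomial with the same values on $\{0,1\}^m$. Then $\Phi_\psi(b)=\E\,\Phi_\psi(Z)\in[0,1]$, where the $Z_i$ are independent Bernoulli variables with means $b_i$. With probability at least $1-m\xi$ we have $\one[s\ge\tau]\le Z\le\one[s>-\tau]$ coordinatewise. On that event, monotonicity gives $\psi(Z)=1$ if $\rob_\psi(s)\ge\tau$, and $\psi(Z)=0$ if $\rob_\psi(s)\le-\tau$.
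\end{proof}

\begin{proposition}\label{prop:max}
Suppose each $Q_u$, $u\in U$, has a ladder of rate $A$ and height at least $j$, and let $0<\xi\le2^{-j}/(|U|+1)$. From these ladders one obtains a polynomial $\tilde W:X\to[0,1]$ with
\[
 \|\tilde W-\max_uQ_u\|\le6\cdot2^{-j},\qquad\deg\tilde W\le CA2^j\sqrt{|U|}\,(j+1)^2\log^2(1/\xi).
\]
\end{proposition}
\begin{proof}
For the ladder $(q_l)$ of $Q_u$, put $q_{-1}:=0$, $c_l:=3\cdot2^{-l}$ and $g_l:=(q_l-q_{l-1})/c_l$. Then $\|g_l\|\le1$, $\deg g_l\le A2^l$ and $q_j=\sum_{l\le j}c_lg_l$. Lemma~\ref{lem:threshold} with $\tau=2^{-j}$ gives polynomials $b_{u,\theta}$ of degree at most $CA2^j(j+1)^2\log(1/\xi)$. They satisfy $b_{u,\theta}\ge1-\xi$ where $Q_u-\theta\ge2^{1-j}$, and $b_{u,\theta}\le\xi$ where $Q_u-\theta\le-2^{1-j}$. With $\theta_i:=i2^{-j}$, define
\[
 \tilde W:=2^{-j}\sum_{i=1}^{2^j}\Phi_{\mathrm{OR}}\big((b_{u,\theta_i})_{u\in U}\big).
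\]
The degree bound follows from $\adeg(\mathrm{OR}_{|U|})\le C\sqrt{|U|}$.

Fix $x$ and let $W:=\max_uQ_u(x)$. At most four indices $i$ have $|W-\theta_i|<2^{1-j}$. For every other index, Lemma~\ref{lem:logic} with $s_u=Q_u(x)-\theta_i$ shows that the $i$-th summand is within $2^{-j}$ of $\one[W\ge\theta_i]$. Finally, $2^{-j}\sum_i\one[W\ge\theta_i]$ is within $2^{-j}$ of $W$. The total error is at most $(4+1+1)2^{-j}$.
\end{proof}

\section{Control Synthesis}

\subsection{Polynomial Dynamic Programming}

Let $a:=\adeg(\psi)$, $L:=T+\log(\rho m|U|/\epsilon)$, and
\begin{equation}\label{eq:Lambda}
 \Lambda:=L\log(2B)\ \text{ in case (A)},\qquad\Lambda:=L\log(2nB)\ \text{ in case (G)}.
\end{equation}
Let $J:=4T+\lceil\log(4T/\epsilon)\rceil$ and $\xi:=2^{-J}/(m+|U|+1)$. Then $\Lambda\ge L\ge2$, and both $J+1$ and $\log(1/\xi)$ are at most $CL$. For absolute constants $C_1,C_2\ge1$, chosen below in this order, define
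\[
 \kappa:=\lceil C_2L\Lambda\rceil,\qquad A_0:=0,\qquad d_t:=\big\lceil C_1L^4(\sqrt{|U|}A_t+\rho a)\big\rceil,\qquad A_{t+1}:=16\kappa d_t,
\]
and let $\bar d:=\kappa d_{T-1}2^J$.

The algorithm computes lists of polynomials $(q_{t,u,j})_{0\le j\le J-4t}$. For $t=0,\dots,T-1$ and $j=4,\dots,J-4t$ it performs three steps.
\begin{enumerate}
\item If $t=0$, let $\tilde W:=W_0$. Otherwise, build $\tilde W$ at level $j$ from the lists $(q_{t,u,l})_l$ as in Proposition~\ref{prop:max}.
\item For each of the two regions, apply Lemma~\ref{lem:threshold} to each single term $h_i$, with $\theta=0$ and $\tau=2^{-j}/\rho$. Substitute the results into $\Phi_\psi$ to obtain polynomials $\chi_{\mathrm{reach}}$ and $\chi_{\mathrm{safe}}$.
\item Let $\omega_j^\dagger:=\sum_{i=0}^j(|x|_2^2/(2n))^i/i!$ in case (G) and $\omega_j^\dagger:=1$ in case (A). For all $u\in U$, set
\[
 \tilde V:=\chi_{\mathrm{reach}}+(1-\chi_{\mathrm{reach}})\chi_{\mathrm{safe}}\tilde W,\qquad
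 q_{t+1,u,j-4}:=\widehat\Tau_u^{\,\kappa d_t2^j}\big(\omega\,\omega_j^\dagger\tilde V\big).
\]
\end{enumerate}

\begin{proposition}[Soundness]\label{prop:sound}
The constants $C_1,C_2$ can be chosen so that $\bar d\le\rho D\Lambda^{CT}$, $\log\bar d\le\kappa$, and the following holds under Assumptions~\ref{ass:margin} and~\ref{ass:reg}. If $\varepsilon_N\le2^{-J-1}$ then, on the event of Theorem~\ref{thm:conc}, $(q_{t,u,j})_j$ is a ladder of height $J-4t$ and rate $A_t$ for $Q_{t,u}$, for all $1\le t\le T$ and $u\in U$.
\end{proposition}
\begin{proof}
We begin with the degrees. By construction, $\deg q_{t+1,u,j-4}\le\kappa d_t2^j=A_{t+1}2^{j-4}\le\bar d$. In steps (1)--(3), $\deg\tilde W\le CL^4\sqrt{|U|}A_t2^j$, each $\chi$ has degree at most $CL^2\rho a2^j$, and $\deg\omega_j^\dagger\le2j$. We fix $C_1$ so that $p:=\omega_j^\dagger\tilde V$ has degree at most $d_t2^j$.

Induction on $t\ge1$ gives $A_t\le(64C_1\kappa L^4)^t\rho a|U|^{(t-1)/2}$. Since $2^J\le128^T/\epsilon$, we obtain
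\begin{equation}\label{eq:dbar}
 \bar d\le A_T2^J\le\rho D\,(C\kappa L^4)^T,
\end{equation}
where $C$ does not depend on $C_2$. Using $a\le m$ and $T\le L\le\Lambda$, this gives $\log\bar d\le CL^2+L\log\kappa\le(C+\log C_2)L\Lambda$. Also $\log B_{\bar d}\le C+\Lambda+\log\bar d$ in both cases. Hence, for $C_2$ large enough,
\begin{equation}\label{eq:kappa}
 \kappa\ge\log\bar d\qquad\text{and}\qquad\kappa\ge2+\log B_{\bar d}.
\end{equation}
With $C_2$ fixed, \eqref{eq:dbar} yields $\bar d\le\rho D\Lambda^{CT}$.

We now bound the errors by induction on $t$. By the induction hypothesis and Proposition~\ref{prop:max}, or trivially if $t=0$, $\tilde W$ takes values in $[0,1]$ and $\|\tilde W-W_t\|\le6\cdot2^{-j}$. By Lemma~\ref{lem:logic}, $\chi_{\mathrm{reach}}$ takes values in $[0,1]$ and is within $2^{-j}$ of $\one_{\Xreach}$ outside $\{|\rob_\psi\circ h|<2^{-j}/\rho\}$. Assumption~\ref{ass:margin} then gives $\Tau_u|\chi_{\mathrm{reach}}-\one_{\Xreach}|\le2\cdot2^{-j}$ on $X$, and the same holds for $\chi_{\mathrm{safe}}$. The map $(y_1,y_2,y_3)\mapsto y_1+(1-y_1)y_2y_3$ sends $[0,1]^3$ into $[0,1]$ and is $1$-Lipschitz in each variable. Therefore $0\le\tilde V\le1$ and
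\[
 \|\Tau_u\tilde V-Q_{t+1,u}\|\le10\cdot2^{-j}.
\]
In case (G), $1-\omega\omega_j^\dagger$ is the probability that a Poisson variable of mean at most $1/2$ exceeds $j$. In both cases we thus have $\|\omega p-\tilde V\|\le2^{-j}$, and also $\|p\|\le e^{1/2}\le2$. Theorem~\ref{thm:conc} with $d=d_t2^j$ and $d'=\kappa d$, together with \eqref{eq:kappa}, gives
\[
 \|q_{t+1,u,j-4}-\Tau_u(\omega p)\|\le2\,(4^{-d}+\varepsilon_N)\le2\cdot2^{-j}.
\]
Adding the three errors, $\|q_{t+1,u,j-4}-Q_{t+1,u}\|\le13\cdot2^{-j}\le2^{-(j-4)}$.
\end{proof}

\textbf{Obtaining the policy and the bounds.}
Let $\eta:=2^{-(J-4T)}\le\epsilon/(4T)$ and $\hat Q_{t,u}:=q_{t,u,J-4T}$. With $t$ steps remaining, the policy $\pi$ applies the first $u$, in a fixed order, that maximizes $\hat Q_{t,u}(x)$. Let $\hat V$ be given by the formula for $V_T$ in \eqref{eq:bellman}, with $\max_u\hat Q_{T,u}$ in place of $W_T$. Let $\underline p$ and $\overline p$ be $\hat V-(2T+1)\eta$ and $\hat V+\eta$, clipped to $[0,1]$.

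\subsection{Correctness and Complexity}

\begin{theorem}[Correctness]\label{thm:upper}
Let Assumptions~\ref{ass:margin} and~\ref{ass:reg} hold, and let $P$ be uniform on a cube of half-width $r$ in $X$. With $D$ and $\Lambda$ as in \eqref{eq:D} and \eqref{eq:Lambda}, and a large enough absolute constant $C$, let $E_+:=\rho D\Lambda^{CT}$. If
\[
 N\ge(n/r)^{E_+}\ln(2/\delta),
\]
then $\pi,\underline p,\overline p$ solve Problem~\ref{prob}. Given a $1/3$-approximating polynomial of $\psi$ of degree $\adeg(\psi)$, they are computed with at most $Nn^{E_+}$ operations. In case (A), $E_+$ does not depend on $n$.
\end{theorem}
\begin{proof}
The condition $\varepsilon_N\le2^{-J-1}$ reads
\[
 N\ge32\cdot4^J(288\,n^4\bar d/r)^{2\bar d}\ln\big(2|U|(8n^2)^{\bar d}/\delta\big).
\]
Since $n/r\ge2$ and $L,\log\bar d\le\kappa$, the right-hand side is at most $(n/r)^{C\kappa\bar d}\ln(2/\delta)$. By Proposition~\ref{prop:sound}, the stated $N$ suffices, and with confidence $1-\delta$ we have $\|\hat Q_{t,u}-Q_{t,u}\|\le\eta$ for all $t$ and $u$.

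On this event, the control $u$ chosen at $x$ with $t$ steps remaining satisfies $Q_{t,u}(x)\ge W_t(x)-2\eta$. Let $V_t^\pi$ be the probability of success under $\pi$ with $t$ steps remaining. Then $V_0^\pi=V_0$ and $\|V_t-V_t^\pi\|\le2\eta+\|V_{t-1}-V_{t-1}^\pi\|$, so $V_T^\pi\ge V_T-2T\eta$. Together with $\|\hat V-V_T\|\le\eta$ and $(2T+2)\eta\le\epsilon$, this proves \eqref{eq:goal}.

For the cost, store polynomials by their coefficients. Those in $x$ have at most $(2n)^{\bar d}$ coefficients, and those of Lemma~\ref{lem:logic} have at most $(m+|U|+1)^{C\bar d}$. Each tensor Jackson operator uses at most $2^{C\bar d}$ points, and $\phi_1$ is an explicit spline. Each sum, product or substitution, and the contribution of each sample to step (3), thus takes at most $n^{CL\bar d}$ operations. The loops over times, levels, thresholds, half-spaces and controls contribute a factor of at most $2^{CL}$. The total is at most $Nn^{CL\bar d}\le Nn^{E_+}$.
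\end{proof}

\begin{remark}
The same proof covers finite-horizon safety, with $\Xreach=\emptyset$ and $W_0=1$. It also covers unbounded reach-avoid if, under every policy and from every state, the probability of staying in $\Xsafe\setminus\Xreach$ through time $T$ is at most $\epsilon$. In that case adding $\epsilon$ to $\overline p$ gives valid bounds of width $2\epsilon$.
\end{remark}

\section{Optimality of the Exponent}

We now show that no method can do with an exponent much smaller than $D$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\psi$ be monotone and non-constant, $T\ge2$ and $\epsilon\le1/(42T)$. With a small enough absolute constant $c$, put
\[
 M:=m|U|^{T-1}/\epsilon,\qquad E_-:=\frac{cD}{T\log(1/\epsilon)} .
\]
For every $n\ge M$ there is a specification of type $\psi$ for which the following holds, with $\delta=1/3$ and among the systems that satisfy Assumption~\ref{ass:margin} with $\rho=6$.
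\begin{itemize}
\item[(i)] A method that solves Problem~\ref{prob} for all systems satisfying (G) with $B=2$ needs at least $\frac13(2n/M)^{E_-}$ transitions in total, even if it chooses every sampled state and control adaptively.
\item[(ii)] Let $n\ge M^2$, and let $P$ be any fixed distribution on $X$. A method that solves Problem~\ref{prob} for all systems that satisfy (A) with $B=5$ and with $f$ affine in $x$ needs at least $\frac13(n/M^2)^{E_-}$ transitions in total.
\end{itemize}
\end{theorem}

The proof builds two distributions that have the same low-order moments but different optimal values, and hides the choice between them at one corner of $X$.

\subsection{Matching Moments}

Let $\ell$ be the largest odd integer not exceeding $1/(14T\epsilon)$. Then $\ell\ge3$ and $\ell\ge1/(28T\epsilon)$. Let $M_0:=m\ell|U|^{T-1}\le M/28$. We view $z\in\{\pm1\}^{M_0}$ as a table of blocks $z[\mathbf u,l]\in\{\pm1\}^m$, indexed by $\mathbf u\in U^{T-1}$ and $l\in\{1,\dots,\ell\}$, and define
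\[
 G(z):=\max_{\mathbf u\in U^{T-1}}\frac1\ell\sum_{l=1}^\ell\psi\big(\one[z[\mathbf u,l]\ge0]\big).
\]

\begin{lemma}\label{lem:match}
There are an integer $d$ with $\max\{1,2E_-\}\le d\le M_0$ and distributions $\nu_0,\nu_1$ on $\{\pm1\}^{M_0}$ that agree on all polynomials of degree less than $d$ and satisfy $\nu_1G-\nu_0G>1/(3\ell)$.
\end{lemma}
\begin{proof}
Let $d:=\adeg(\mathrm{OR}_s\circ\mathrm{MAJ}_\ell\circ\psi)$ with $s:=|U|^{T-1}-1\ge|U|^{T-1}/2$. Clearly $1\le d\le M_0$. Write $\ell=2\ell'+1$. For $y\in\{0,1\}^{\ell'}$,
\[
 \mathrm{XOR}_{\ell'}(y)=\sum_{i=1}^{\ell'}(-1)^{i-1}\one[y_1+\dots+y_{\ell'}\ge i],
\]
and each threshold on the right arises from $\mathrm{MAJ}_\ell$ by fixing $\ell'+1$ inputs. Since $\psi$ is non-constant, such inputs can be fixed through their blocks. Amplifying an approximation of $\mathrm{MAJ}_\ell\circ\psi$ to error $1/(3\ell)$ and summing its restrictions gives $\adeg(\mathrm{XOR}_{\ell'}\circ\psi)\le C\log\ell\cdot\adeg(\mathrm{MAJ}_\ell\circ\psi)$. By \eqref{eq:comp}, $d\ge c\sqrt s\,\ell\,\adeg(\psi)/\log\ell$. This is at least $2E_-$ if the constant in $E_-$ is small enough.

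Suppose a polynomial $p$ approximates $G$ within $1/(6\ell)$. Fix the blocks of one sequence $\mathbf u$ so that their average in the definition of $G$ is $(\ell\pm1)/(2\ell)$, and call the restricted polynomials $p_\pm$. Let $G'$ be the maximum over the other $s$ sequences. As $G'$ is a multiple of $1/\ell$,
\[
 \max\Big\{G',\frac{\ell+1}{2\ell}\Big\}-\max\Big\{G',\frac{\ell-1}{2\ell}\Big\}=\frac1\ell\,\one[G'<1/2].
\]
Hence $1-\ell(p_+-p_-)$ approximates $\mathrm{OR}_s\circ\mathrm{MAJ}_\ell\circ\psi$ within $1/3$, and so $\deg p\ge d$.

The uniform distance from $G$ to the polynomials of degree less than $d$ therefore exceeds $1/(6\ell)$. By duality, there is a signed measure $\sigma$ that annihilates these polynomials, with $\sum_z|\sigma(z)|=1$ and $\sigma G>1/(6\ell)$. Since $\sigma$ annihilates constants, $\nu_1:=2\sigma^+$ and $\nu_0:=2\sigma^-$ are probability distributions, and they have the stated properties.
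\end{proof}

\subsection{Hard Systems}

We divide the state into registers $R_0,\dots,R_{T-1}$, one coordinate $x_\star$, and a remaining block $x_F\in[-1,1]^{n'}$. The register $R_0$ has $m$ coordinates. For $t\ge1$, $R_t$ is a table of blocks of $m$ coordinates indexed by $U^t\times\{1,\dots,\ell\}$. Thus $R_{T-1}$ has $M_0$ coordinates and all registers together have at most $2M_0$, so $n'\ge n-3M_0\ge25n/28$.

A \emph{shift} under control $u$ draws $l\in\{1,\dots,\ell\}$ and $\zeta\in[-1,1]$ uniformly and independently, and sets
\[
 R_0^+:=R_1[u,l],\qquad R_{t-1}^+:=R_t[u,\cdot]\quad(2\le t\le T-1),\qquad x_\star^+:=\tfrac12(x_\star+\zeta),\qquad x_F^+:=x_F .
\]
The $M_0$ register coordinates that were not copied go to $R_{T-1}^+$ in a fixed order. A shift therefore permutes the register coordinates.

Let $\Xsafe:=X$, described by $h\equiv(1,\dots,1)$, and let $\Xreach$ be the region with $h_i(x):=\frac23R_{0,i}+\frac13x_\star$. In all systems below, $x_\star^+/3$ is conditionally independent of $R_0^+$ given the type of transition, and has density at most $3$. Hence Assumption~\ref{ass:margin} holds with $\rho=6$.

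We use the following property. Suppose that at time $1$ all entries of $R_0,\dots,R_{T-2}$ equal $-1$, and those of $R_{T-1}$ have modulus above $1/2$ and signs $z$. If $R_0,\dots,R_{T-2}$ follow the shift rule from then on, $\Xreach$ is missed at times $1,\dots,T-1$. At time $T$, the signs of $h$ are $z[(u_1,\dots,u_{T-1}),l]$, where $l$ is drawn after the last control is chosen. The optimal probability of success is therefore $G(z)$.

For $v\in\{\pm1\}^{n'}$, let $s_v(x):=\langle v,x_F\rangle/n'$. Let $x^v$ be the state with $x_F=v$, $x_\star=0$ and all register entries $-1$. Then $s_v(x^v)=1$. For uniformly random $v$, Khintchine's inequality gives
\begin{equation}\label{eq:khintchine}
 \E_v|s_v(x)|^j\le(j/n')^{j/2}\qquad\forall x\in X,\ j\ge1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
An interval of width $\epsilon$ cannot contain two numbers that differ by more than $\epsilon$. So if the values $V_T(x^v)$ of two systems differ by more than $\epsilon$, and a method succeeds on each with probability at least $2/3$, then the laws of its observations have total variation distance at least $1/3$. Let $N'$ be the total number of transitions.

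\emph{Part (i).} For $\theta\in\{0,1\}$, let $\bar\nu_\theta$ be the law of the state with $R_{T-1}\sim\nu_\theta$, all other register entries $-1$, $x_F=0$, and $x_\star$ independent and uniform on $[-1,1]$. Let $j$ be the even number in $\{d,d+1\}$, and let $\lambda_v(x):=e^{-|x|_2^2/(2n)}s_v(x)^j$, which lies in $[0,1]$ on $X$. The system $\Tau^v$ performs a shift with probability $1-1/T$. Otherwise it \emph{resets}, drawing its successor from $(1-\lambda_v(x))\bar\nu_0+\lambda_v(x)\bar\nu_1$. The system $\Tau^0$ is defined in the same way with $\lambda_v$ replaced by $0$.

We first verify (G). A shift is a random map $x\mapsto Sx+b$, where $S$ has spectral norm $1$ and $|\det S|=1/2$. The squared norm of $\Hk$ is a constant multiple of $\int|\hat g(y)|^2e^{n|y|_2^2/2}dy$, with $\hat g$ the Fourier transform. A change of variables thus gives $\|g(S\cdot+b)\|_{\Hk}\le\sqrt2\|g\|_{\Hk}$. A reset maps $g$ to $\bar\nu_0g+(\bar\nu_1g-\bar\nu_0g)\lambda_v$, where $|\bar\nu_0g|\le\|g\|_{\Hk}$. By \eqref{eq:onb}, $\|\lambda_v\|_{\Hk}^2=j!\,(n/n')^j$.

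The kernel factors over coordinates, and its factor for $R_{T-1}$ equals $e^{-M_0/n}e^{\langle z,z'\rangle/n}$ on $\{\pm1\}^{M_0}$. The terms of order below $d$ in the exponential series are annihilated by $\nu_1-\nu_0$. The remainder is at most $e^{M_0/n}(M_0/n)^d/d!$ in modulus, so $\MMD(\bar\nu_1,\bar\nu_0)^2\le4(M_0/n)^d/d!$. Consequently
\[
 \|\lambda_v\|_{\Hk}^2\,\MMD(\bar\nu_1,\bar\nu_0)^2\le4(d+1)(28/25)^{d+1}28^{-d}<1 .
\]
Shifts contribute at most $\sqrt2$ to the bound in (G) and resets at most $2$, so their mixture satisfies (G) with $B=2$.

Starting from $x^v$, the target can be reached by time $T$ only if the first transition is a reset and all others are shifts. Under $\Tau^v$ we therefore have
\[
 V_T(x^v)=\tfrac1T\big(1-\tfrac1T\big)^{T-1}\big[\nu_0G+\lambda_v(x^v)(\nu_1G-\nu_0G)\big],
\]
and under $\Tau^0$ the second term in the bracket is absent. Since $\lambda_v(x^v)\ge e^{-1/2}$, the two values differ by more than $1/(3e^{3/2}T\ell)\ge1/(14T\ell)\ge\epsilon$.

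Run the method on $\Tau^0$ and $\Tau^v$ with shared randomness. While the two runs agree, a query at $x$ can be coupled to give different successors with probability at most $\lambda_v(x)$. The total variation distance is thus at most $\E\sum_{i\le N'}\lambda_v(\x_i)$, where the $\x_i$ are the states queried under $\Tau^0$. Their law does not depend on $v$. By \eqref{eq:khintchine} and $j/n'\le2M_0/n'\le M/(2n)$, some $v$ makes the distance at most $N'(M/(2n))^{d/2}$. Hence $N'\ge\frac13(2n/M)^{d/2}$.

\emph{Part (ii).} For $\theta\in\{0,1\}$, let $\Tau^{v,\theta}$ always perform a shift, except that
\[
 R_{T-1}^+:=\tfrac34\,s_v(x)\,z+\tfrac18\,\zeta',
\]
where $z\sim\nu_\theta$ and $\zeta'$ is uniform on $[-1,1]^{M_0}$, independently of each other and of the other noise. For each value of the noise this map is affine in $x$, preserves $X$, and is bounded by $5$ on $\Disc$. From $x^v$, the entries of $R_{T-1}$ at time $1$ have signs $z$ and modulus at least $5/8$. Hence $V_T(x^v)=\nu_\theta G$, and the two values differ by more than $1/(3\ell)>\epsilon$.

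Consider one transition from $x$. Given $z$, the $i$-th entry of $R_{T-1}^+$ is uniform on one of two intervals of length $1/4$ whose centers are $\frac32|s_v(x)|$ apart. We may generate these entries by marking each $i$ independently with probability $\min\{1,6|s_v(x)|\}$. An unmarked entry is drawn from the intersection of the two intervals, and a marked entry from the rest of the interval selected by $z_i$. The successor then depends on $z$ only through the marked entries. By Lemma~\ref{lem:match}, any set of fewer than $d$ entries has the same law under $\nu_0$ and $\nu_1$. So the two successor laws have total variation distance at most $\binom{M_0}d(6|s_v(x)|)^d$. By \eqref{eq:khintchine}, the mean of this quantity over $v$ is at most
\[
 \big(6eM_0/\sqrt{dn'}\big)^d\le(M^2/n)^{d/2}.
\]
Averaging over $x\sim P$ and summing over the transitions, some $v$ makes the distance between the laws of the two datasets at most $N'(M^2/n)^{d/2}$. Hence $N'\ge\frac13(n/M^2)^{d/2}$. In both parts, $d/2\ge E_-$ completes the proof.
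\end{proof}

\begin{corollary}
Let $T\ge2$, $\epsilon\le1/(42T)$, $\delta=1/3$, $\rho=6$, $B=5$, and let $P$ be uniform on $X$. In either case of Assumption~\ref{ass:reg}, let $N^*$ be the least total number of transitions with which Problem~\ref{prob} can be solved for all specifications of type $\psi$ and all systems satisfying both assumptions. If $n\ge M^4$, then
\[
 \tfrac13\,n^{cD/(T\log(1/\epsilon))}\le N^*\le n^{D\Lambda^{CT}} .
\]
Moreover, in case (G), for polytopes with $n$ faces ($\psi=\mathrm{AND}_n$) and fixed $U,T,\epsilon$, we have $\log N^*=\tilde\Theta(\sqrt n)$ as $n\to\infty$, where the hidden factors are polylogarithmic in $n$.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper} with $r=1$. If $n\ge M^4$, both bases in Theorem~\ref{thm:lower} are at least $\sqrt n$. For the last lower bound, apply Theorem~\ref{thm:lower}(i) to $\mathrm{AND}_m$ with $m=\lfloor\epsilon n/|U|^{T-1}\rfloor$. Repeating a half-space turns a region of this type into one of type $\mathrm{AND}_n$ with the same robustness.
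\end{proof}

\section{Conclusion}

For finite-horizon reach-avoid specifications on an invariant box, with bounded boundary mass, certified near-optimal synthesis is polynomial in the dimension for analytic vector fields and quasi-polynomial for bounded Gaussian CMEs of length scale $\sqrt n$. For fixed $T\ge2$ and fixed regularity constants, the approximate degree of the specification determines the exponent through \eqref{eq:D}, up to polylogarithmic factors. Those factors are raised to a power proportional to $T$, and we have not determined the exact dependence on $T$ or on $\rho$. Our lower bound for CMEs concerns the operator norm, and we do not claim it for the Hilbert--Schmidt norm. A natural next step is a practical method that adapts its degrees to the value functions of the system at hand.

\begin{thebibliography}{99}

\bibitem{bbgk} S.~Ben-David, A.~Bouland, A.~Garg, and R.~Kothari. Classical lower bounds from quantum upper bounds. In \emph{FOCS}, 2018. arXiv:1807.06256.

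\bibitem{bojanic} R.~Bojanic and O.~Shisha. Approximation of continuous, periodic functions by discrete linear positive operators. \emph{J. Approx. Theory} 11, 1974.

\bibitem{buhrman} H.~Buhrman, I.~Newman, H.~R\"ohrig, and R.~de~Wolf. Robust polynomials and quantum algorithms. \emph{Theory Comput. Syst.} 40, 2007.

\bibitem{diakonikolas} I.~Diakonikolas, D.~Kane, T.~Pittas, and N.~Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. In \emph{COLT}, 2021.

\bibitem{dupont} T.~Dupont and R.~Scott. Polynomial approximation of functions in Sobolev spaces. \emph{Math. Comp.} 34, 1980.

\bibitem{giles} M.~Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.} 56, 2008.

\bibitem{source} I.~Gracia and M.~Lahijanian. Data-driven control via conditional mean embeddings: Formal guarantees via uncertain MDP abstraction. arXiv:2512.13940, 2025.

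\bibitem{optimality} I.~Gracia and M.~Lahijanian. On the optimality of uncertain MDP abstractions. arXiv:2604.13377, 2026.

\bibitem{ismdp} I.~Gracia and M.~Lahijanian. Asymptotically optimal control synthesis for unknown stochastic systems via interval set-valued MDP abstraction. arXiv:2612.20254, 2026.

\bibitem{kalai} A.~Kalai, A.~Klivans, Y.~Mansour, and R.~Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.} 37, 2008.

\bibitem{kearns} M.~Kearns, Y.~Mansour, and A.~Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. \emph{Mach. Learn.} 49, 2002.

\bibitem{klebanov} I.~Klebanov, I.~Schuster, and T.~Sullivan. A rigorous theory of conditional mean embeddings. \emph{SIAM J. Math. Data Sci.} 2, 2020.

\bibitem{lepski} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 1999.

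\bibitem{li} Z.~Li, D.~Meunier, M.~Mollenhauer, and A.~Gretton. Optimal rates for regularized conditional mean embedding learning. In \emph{NeurIPS}, 2022.

\bibitem{nisan} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} 4, 1994.

\bibitem{paturi} R.~Paturi. On the degree of polynomials that approximate symmetric Boolean functions. In \emph{STOC}, 1992.

\bibitem{raat} M.~Raat, M.~Incerti-Medici, J.~Wootton, E.~van~Nieuwenburg, and D.~Bultrini. How fast can a parent estimate the value of their children? A quantum algorithm for stochastic games. arXiv:2609.35511, 2026.

\bibitem{reichardt} B.~Reichardt. Reflections for quantum query algorithms. In \emph{SODA}, 2011.

\bibitem{romao} L.~Romao, A.~Hota, and A.~Abate. Distributionally robust optimal and safe control of stochastic systems via kernel conditional mean embedding. In \emph{CDC}, 2023.

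\bibitem{schon} O.~Sch\"on, Z.~Zhong, and S.~Soudjani. Data-driven distributionally robust safety verification using barrier certificates and conditional mean embeddings. In \emph{ACC}, 2024.

\bibitem{sherstov} A.~Sherstov. Strong direct product theorems for quantum communication and query complexity. \emph{SIAM J. Comput.} 41, 2012.

\bibitem{song} L.~Song, J.~Huang, A.~Smola, and K.~Fukumizu. Hilbert space embeddings of conditional distributions with applications to dynamical systems. In \emph{ICML}, 2009.

\bibitem{steinwart} I.~Steinwart, D.~Hush, and C.~Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. \emph{IEEE Trans. Inform. Theory} 52, 2006.

\bibitem{summers} S.~Summers and J.~Lygeros. Verification of discrete time stochastic hybrid systems: A stochastic reach-avoid decision problem. \emph{Automatica} 46, 2010.

\bibitem{sun} Y.~Sun, G.~Wang, and J.~Blanchet. Optimal quantum speedups for repeatedly nested expectation estimation. arXiv:2602.08120, 2026.

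\bibitem{thorpe} A.~Thorpe and M.~Oishi. Model-free stochastic reachability using kernel distribution embeddings. \emph{IEEE Control Syst. Lett.} 4, 2020.

\bibitem{vybiral} J.~Vyb\'iral. Weak and quasi-polynomial tractability of approximation of infinitely differentiable functions. \emph{J. Complexity} 30, 2014.

\bibitem{zhang} Z.~Zhang and S.~Soudjani. Non-parametric formal synthesis of unknown stochastic systems: Asymptotic convergence guarantees. arXiv:2609.06206, 2026.

\end{thebibliography}

\end{document}
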